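# On Lipschitz branches of uniform strict minima for vector-valued functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bednarczuk and Leśniewski proved that uniform strict minima of order 2 are Lipschitz functions of linear perturbations if a uniform domination property holds. We show that, when the image space has dimension at least two, their assumptions force these minima to be constant. For $C^2$ functions on a finite-dimensional Euclidean space, we replace uniform domination by a first-order condition on the unperturbed function. We prove that a continuous branch of minima satisfying this condition exists if and only if a Lipschitz one does, and characterize this by a single Lagrange multiplier. Examples show that neither continuity nor the first-order condition can be omitted.

**Keywords:** uniform strict minima, tilt stability, domination property, second-order conditions

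## 1. Introduction

For scalar-valued functions, uniform quadratic growth implies Lipschitz stability of minima. Let $f:\mathbb R^n\to\mathbb R$, and suppose that for each small linear functional $a$ the function $f_a=f-a$ has a minimum $x_a$ on a fixed neighbourhood $V$, with

$$f_a(v)\ge f_a(x_a)+\kappa\|v-x_a\|^2\quad\text{for all }v\in V.$$

Then $a\mapsto x_a$ is Lipschitz with constant $1/(2\kappa)$ (Drusvyatskiy and Lewis, 2013, Proposition 2.2). A minimum of a $C^2$ function is stable in this sense exactly when the Hessian is positive definite (Poliquin and Rockafellar, 1998, Proposition 1.2).

For a function $f:X\to Y$ with values in an ordered normed space, quadratic growth is replaced by strict minimality of order 2 (Jiménez, 2002; Bednarczuk, 2007). Bednarczuk and Leśniewski (2015) introduced the uniform version of this notion. Their Theorem 1 gives the Lipschitz continuity of $a\mapsto x_a$, with constant $2/\kappa$, provided that all the functions $f_a$ have a domination property with a constant $\gamma\le\kappa/2$. We call a choice $a\mapsto x_a$ a *branch*, and we improve their theorem in three ways.

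1. In arbitrary normed spaces, $\gamma<\kappa$ suffices. If $\dim Y\ge2$, the branch is then constant, and $f$ cannot be differentiable at the minimum (Theorem 1).
2. Our main result, Theorem 2, concerns $C^2$ functions on a Euclidean space. We require domination only for $f$ itself, only along the branch, and only to first order. If such a branch is continuous, then a single Lagrange multiplier satisfies the second-order sufficient condition. Moreover, there are $C^1$ branches with Lipschitz constants arbitrarily close to the optimal value $1/(2\kappa)$.
3. For $C^2$ functions between finite-dimensional spaces and a nonzero ordering cone, all strict minima of order 2 lie on Lipschitz branches exactly when $\dim X=1$ or $\dim Y\le2$. For cone convex $C^2$ functions this holds in all finite dimensions (Theorem 3).

Related stability questions have been studied in other settings. Bianchi et al. (2012) treat weakly efficient sets of convex problems when all objectives receive the same tilt. Sadeghi and Mirdehghan (2018) propose another multiobjective version of tilt stability, and Uderzo (2021) studies the stability of ideal solutions.

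Sufficient conditions with a single multiplier go back to Smale (1975) and Wan (1975). In second-order necessary conditions the multiplier generally depends on the direction (Jiménez and Novo, 2003; Ginchev, Guerraggio and Rocca, 2006). The essential point of Theorem 2 is that continuity of a branch removes this dependence. To our knowledge this is new, and the proof is topological.

Section 2 defines branches, and Section 3 deals with domination properties. Section 4 contains three second-order propositions. The main theorem is proved in Section 5, and Section 6 treats branches without domination.

## 2. Branches of uniform strict minima

Let $X,Y$ be nonzero real normed spaces, let $K\subset Y$ be a closed convex pointed cone, and let $f:X\to Y$. Open unit balls are denoted by $\mathbb B$. We put $f_a=f-a$ for $a\in\mathcal L(X,Y)$, and $K^*=\{\lambda\in Y^*:\lambda\ge0\text{ on }K\}$.

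By the bipolar theorem, $y\in K$ if and only if $\lambda y\ge0$ for all $\lambda\in K^*$. Since $K$ is pointed, $K^*$ separates the points of $Y$. The distance $d(\cdot,-K)$ is sublinear, and $\lambda y\le\|\lambda\|\,d(y,-K)$ for $\lambda\in K^*$.

**Definition 1** *A* branch *of $f$ at $\bar x$ with constant $\kappa>0$ is a mapping $a\mapsto x_a$ from a ball $\delta\mathbb B\subset\mathcal L(X,Y)$ into a neighbourhood $V$ of $\bar x$, such that $x_0=\bar x$ and, for all $a\in\delta\mathbb B$,*

$$d(f_a(v)-f_a(x_a),-K)\ge\kappa\|v-x_a\|^2\quad\text{for all }v\in V.\tag{1}$$

For $a=0$, relation (1) says that $\bar x$ is a *strict local minimum of order 2*. A branch exists exactly when $\bar x$ is a *uniform strict local minimum of order 2* in the sense of Bednarczuk and Leśniewski (2015).

**Example 1** Let $f(x)=(x^2,x^2)$ for $x\in\mathbb R$, with $K=\mathbb R^2_+$ and the maximum norm. For $a=(a_1,a_2)$, every point $x_a$ between $a_1/2$ and $a_2/2$ satisfies (1) with $\kappa=1$. Hence there are many branches, including continuous ones which are not Lipschitz near zero.

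Thus the uniqueness asserted in Proposition 3 of Bednarczuk and Leśniewski (2015) needs an extra assumption. This does not affect their Theorem 1. In general, the appropriate question is whether a Lipschitz branch exists.

## 3. Domination properties

**Definition 2** *A branch has the* uniform domination property *with constant $\gamma\ge0$ if*

$$d(f_a(v)-f_a(x_a),K)\le\gamma\|v-x_a\|^2\quad\text{for all }v\in V,\ a\in\delta\mathbb B.\tag{2}$$

*It has the* first-order domination property *if*

$$d(f(x_a)-f(\bar x),K)=o(\|a\|+\|x_a-\bar x\|)\quad\text{as }a\to0.\tag{3}$$

The assumptions of Theorem 1 of Bednarczuk and Leśniewski (2015) give (2) with $\gamma\le\kappa/2$. For a continuous branch, (3) already follows from the case $a=0$ of (2), with any $\gamma$. It also holds for every continuous branch if $Df(\bar x)=0$, and for every branch if $Y=\mathbb R$, $K=\mathbb R_+$.

**Theorem 1** *Let a branch of $f$ at $\bar x$ with constant $\kappa$ satisfy (2). Assume that either*

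*(a) $\gamma<\kappa$, or*

*(b) $\dim X<\infty$ and the branch is continuous.*

*In case (a), the branch is Lipschitz with constant $1/(\kappa-\gamma)$. If $\dim Y\ge2$, then in both cases $x_a=\bar x$ for all $a\in\delta\mathbb B$, and there is $r>0$ such that*

$$f(v)-f(\bar x)+r\|v-\bar x\|\,\mathbb B\subset K\quad\text{for all }v\text{ near }\bar x.\tag{4}$$

*Conversely, if (4) holds, then $x_a\equiv\bar x$ is a branch satisfying (2) with $\gamma=0$.*

**Proof** For $a,a'\in\delta\mathbb B$ and $h=x_{a'}-x_a$ we have

$$[f_a(x_{a'})-f_a(x_a)]+[f_{a'}(x_a)-f_{a'}(x_{a'})]=(a'-a)h.\tag{5}$$

*Case (a).* Applying (1) to the first bracket and (2) to the second, we get $\kappa\|h\|^2\le\|a'-a\|\|h\|+\gamma\|h\|^2$. This is the Lipschitz estimate.

Take $\lambda\in K^*$ of norm one and put $\psi(a)=\lambda f_a(x_a)$. By (2), used at $a$ and at $a'$,

$$-\lambda(a'-a)x_{a'}-\gamma\|h\|^2\le\psi(a')-\psi(a)\le-\lambda(a'-a)x_a+\gamma\|h\|^2.$$

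Since $h=O(\|a'-a\|)$, the function $\psi$ is Fréchet differentiable, with $D\psi(a)c=-\lambda cx_a$.

Suppose that $a,a+b\in\delta\mathbb B$ and $\lambda b=0$. The derivative of $\psi$ in the direction $b$ vanishes everywhere, so $\psi(a+b+c)=\psi(a+c)$ for all small $c$. Hence $\lambda cx_{a+b}=\lambda cx_a$ for all $c$. Every element of $X^*$ has the form $\lambda c$, and therefore $x_{a+b}=x_a$.

If $\dim Y\ge2$, choose linearly independent $\lambda_1,\lambda_2\in K^*$ and $y\in Y$ with $\lambda_1y=1$, $\lambda_2y=0$. For a small $b$ define $b'x=(\lambda_1bx)y$. Then $\lambda_2b'=0$ and $\lambda_1(b-b')=0$, so $x_a=x_{a+b'}=x_{a+b}$. The branch is locally constant, hence constant.

*Case (b).* Changing $\gamma$, we may assume that $X$ is Euclidean, and we identify $X^*$ with $X$. Fix $a$ in the domain of the branch and a subspace $Y_1\supset a(X)$ of finite dimension $m\ge2$. Choose $\lambda_1,\dots,\lambda_m\in K^*$ of norm one whose restrictions form a basis of $Y_1^*$.

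Let $\Omega$ be the intersection of the domain of the branch with $\mathcal L(X,Y_1)$. Define a Minty-type mapping $\sigma:\Omega\to X^m$ (cf. Minty, 1962) by $\sigma_i(b)=\lambda_ib+(2\gamma+1)x_b$. By (2) and (5),

$$\langle\sigma_i(b')-\sigma_i(b),x_{b'}-x_b\rangle\ge\|x_{b'}-x_b\|^2.$$

Thus each single component $\sigma_i(b)$ determines $x_b$. In particular, $\sigma$ is injective. It is also continuous, so $\sigma(\Omega)$ is open by invariance of domain.

For $b'$ close to $b$ there is therefore $b''\in\Omega$ with

$$\sigma(b'')=(\sigma_1(b),\sigma_2(b'),\dots,\sigma_m(b')).$$

This gives $x_b=x_{b''}=x_{b'}$. Since $\Omega$ is connected, $x_a=\bar x$.

*Relation (4).* Let the branch be constant, put $h=v-\bar x$, and let $\lambda\in K^*$ have norm one. By (2),

$$\lambda(f(v)-f(\bar x))\ge\sup_{\|a\|<\delta}\lambda ah-\gamma\|h\|^2=\delta\|h\|-\gamma\|h\|^2.$$

This proves (4) with $r=\delta/2$.

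Conversely, (4) gives $f_a(v)-f_a(\bar x)+\frac r2\|h\|\mathbb B\subset K$ for $\|a\|<r/2$. So (2) holds with $\gamma=0$. Applying $\lambda$, we obtain $d(f_a(v)-f_a(\bar x),-K)\ge\frac r2\|h\|$, which implies (1) near $\bar x$. □

Relation (4) is impossible if $K$ has empty interior or if $f$ is Gâteaux differentiable at $\bar x$. A theorem for smooth vector-valued functions must therefore use less than (2).

The next example shows that (a) cannot be relaxed to $\gamma\le\theta\kappa$ for any $\theta>1$.

**Example 2** Let $\varphi(x)=2d(x,\{0,1\})$ and $f(x)=(\varphi(x)+x,\varphi(x)-x)$, with $K=\mathbb R^2_+$ and the maximum norm. For $0<\delta<1$ and $v\in V=(-1,2)$ we have

$$\varphi(v)+(1-\delta)|v|\ge(1-\delta)v^2,\qquad \varphi(v)-(1+\delta)|v|\ge-(1+\delta)v^2.$$

So the point $0$ satisfies (1) and (2) for all $\|a\|<\delta$, with $\kappa=1-\delta$ and $\gamma=1+\delta$. By the symmetry $x\mapsto1-x$, so does the point $1$. A branch may jump arbitrarily between these two points.

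## 4. Second-order conditions

From now on, $X$ is a finite-dimensional Euclidean space, identified with $X^*$, and $f$ is of class $C^2$ near $\bar x$. After translations we assume that $\bar x=0$ and $f(\bar x)=0$. We put

$$J=Df(\bar x),\quad H=\tfrac12D^2f(\bar x),\quad Q(h)=H(h,h),\quad N=\ker J,$$

$$\mathcal C=\{h:Jh\in-K\},\quad\Lambda=\{\lambda\in K^*:\lambda J=0\},\quad\rho(y)=d(y,JX-K).$$

The function $\rho$ is sublinear and $\rho(y)\le\|y\|$. We first describe the rescaled limits of strict minima.

**Proposition 1** *Let $x_k$ satisfy (1) for $f_{a_k}$, with $V$ and $\kappa$ independent of $k$. Let $0<t_k\to0$ and $x_k/t_k\to z$, and let $b_k=a_k/t_k$ be bounded. Then*

$$\liminf_k d\big(Jw+H(2z+h,h)-b_kh,-K\big)\ge\kappa\|h\|^2\quad\text{for all }h\in\mathcal C,\ w\in X.\tag{6}$$

*In particular, if $b_k\to b$, then*

$$\rho\big(H(2z+h,h)-bh\big)\ge\kappa\|h\|^2\quad\text{for all }h\in\mathcal C.\tag{7}$$

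**Proof** The points $v_k=x_k+t_kh+t_k^2w$ eventually lie in $V$. By Taylor's formula at zero,

$$f_{a_k}(v_k)-f_{a_k}(x_k)=t_kJh+t_k^2\big(Jw+H(2z+h,h)-b_kh\big)+o(t_k^2).$$

Since $t_kJh\in-K$, sublinearity and (1) give (6). Taking the infimum over $w$ gives (7). □

The next proposition is the key step. If no single multiplier exists, then every point is destabilized by some perturbation, and this perturbation can be chosen bounded and continuous.

**Proposition 2** *Let $\kappa>0$. Suppose that no $\lambda\in\Lambda$ with $\|\lambda\|\le1$ satisfies $\lambda Q(u)\ge\kappa\|u\|^2$ for all $u\in N$. Then there is a bounded continuous mapping $\alpha:N\to\mathcal L(N,Y)$ such that for every $z\in N$ some $h\in N$ satisfies*

$$\rho\big(H(2z+h,h)-\alpha(z)h\big)<\kappa\|h\|^2.\tag{8}$$

**Proof** We have $n=\dim N\ge1$, since otherwise $\lambda=0$ would do. The convex hull of $\{Q(u):u\in N,\ \|u\|=1\}$ meets the open convex set $\kappa\mathbb B+JX-K$. Indeed, a separating functional of norm one would belong to $\Lambda$ and be at least $\kappa$ on this hull.

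Hence there is a convex combination $y=\sum_js_jQ(u_j)$, with unit vectors $u_j\in N$, such that $\rho(y)<\kappa$. By including an orthonormal basis of $N$ with small weights, we may assume that $P=\sum_js_ju_ju_j^T$ is positive definite on $N$.

Let $e_0,\dots,e_n$ be the vertices of a regular simplex in $N$ with $\sum e_i=0$ and $\sum e_ie_i^T=I$. The nonzero vectors $q_i=P^{1/2}e_i$ span $N$, and $\sum q_iq_i^T=P$. Therefore

$$\sum_iq_i=0,\qquad\sum_i\|q_i\|^2=1,\qquad\sum_iQ(q_i)=y.$$

Up to a factor, the first equality is the only linear relation among the $q_i$. The vectors $Q(q_i)-\|q_i\|^2y$ satisfy the same relation. So there is $A\in\mathcal L(N,Y)$ with

$$Aq_i=Q(q_i)-\|q_i\|^2y,\qquad i=0,\dots,n.$$

For $p\in N$ let $m(p)=\max_i\langle p,q_i\rangle$. Then $m(p)\ge c\|p\|$ for some $c>0$. Define $\beta(0)=A$ and

$$\beta(p)h=Ah+H(p,h)-\frac{\langle p,h\rangle}{\|p\|^2+m(p)}\big(Ap+Q(p)\big),\qquad p\ne0.$$

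The last term has operator norm $O(\|p\|)$ as $p\to0$, so $\beta:N\to\mathcal L(N,Y)$ is continuous. If $\langle p,q_i\rangle=m(p)$, then

$$\beta(p)(p+q_i)=Aq_i+H(p,q_i).\tag{9}$$

Choose $R$ so that $\|A\|+\|H\|\|p\|\le\kappa\|p\|^2$ whenever $\|p\|\ge R$. Let $\chi:N\to[0,1]$ be continuous, compactly supported, and equal to one for $\|p\|\le R$. Put

$$\alpha(z)=\chi(-2z)\beta(-2z).$$

This mapping is bounded and continuous.

Given $z\in N$, let $p=-2z$, choose $i$ with $\langle p,q_i\rangle=m(p)$, and put $h=p+q_i$. Then $2z+h=q_i$, and (9) gives

$$H(2z+h,h)-\alpha(z)h=\|q_i\|^2y+(1-\chi(p))\big(Aq_i+H(p,q_i)\big).$$

The last term has norm at most $\kappa\|p\|^2$. Since $\langle p,q_i\rangle\ge0$, the left-hand side of (8) is at most

$$\|q_i\|^2\rho(y)+\kappa\|p\|^2<\kappa(\|q_i\|^2+\|p\|^2)\le\kappa\|h\|^2.\qquad\square$$

The last proposition is a uniform version of the classical second-order sufficient condition.

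**Proposition 3** *Let $\lambda\in\Lambda$ and $\kappa>0$ satisfy $\lambda Q(u)>\kappa\|\lambda\|$ for all unit vectors $u\in\mathcal C$. Let $a\mapsto(x_a,\mu_a)\in X\times K^*$ be continuous near zero, with $(x_0,\mu_0)=(\bar x,\lambda)$, and let $(x_a,\mu_a)$ solve*

$$\mu(Df(x)-a)=0.\tag{10}$$

*Then $a\mapsto x_a$, restricted to a small ball, is a branch with constant $\kappa$.*

**Proof** Otherwise there are $a_k\to0$ and $v_k\to\bar x$ such that

$$d(y_k,-K)<\kappa t_k^2,\quad\text{where }y_k=f_{a_k}(v_k)-f_{a_k}(x_{a_k}),\quad t_k=\|v_k-x_{a_k}\|>0.$$

We may assume that $(v_k-x_{a_k})/t_k\to u$. Since $f$ is $C^2$,

$$y_k=(Df(x_{a_k})-a_k)(v_k-x_{a_k})+t_k^2Q(u)+o(t_k^2).$$

Dividing by $t_k$, we get $u\in\mathcal C$. Applying $\mu_{a_k}$ and dividing by $t_k^2$, we get $\lambda Q(u)\le\kappa\|\lambda\|$, a contradiction. □

## 5. The Lipschitz continuity under first-order domination

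For $\kappa>0$ consider the following condition:

$$\begin{gathered}JX\cap K=\{0\},\ \text{ and there is }\lambda\in\Lambda\text{ with }\|\lambda\|\le1\\ \text{such that }\lambda Q(u)\ge\kappa\|u\|^2\text{ for all }u\in N.\end{gathered}\tag{$M_\kappa$}$$

**Theorem 2** *Let $X$ be a finite-dimensional Euclidean space, $Y$ a normed space, and $K\subset Y$ a closed convex pointed cone. Let $f$ be of class $C^2$ near $\bar x$.*

*(i) If $f$ has a continuous branch at $\bar x$ with constant $\kappa$ satisfying (3), then $(M_\kappa)$ holds and*

$$\limsup_{a\to0}\frac{\|x_a-\bar x\|}{\|a\|}\le\frac1{2\kappa}.\tag{11}$$

*(ii) If $(M_\kappa)$ holds and $0<\kappa'<\kappa$, then $f$ has a $C^1$ branch at $\bar x$ with constant $\kappa'$ which satisfies (3) and*

$$\|x_a-x_{a'}\|\le\frac1{2\kappa'}\|a-a'\|.\tag{12}$$

*Consequently, a continuous branch satisfying (3) exists if and only if a Lipschitz one does, and this happens if and only if $(M_\kappa)$ holds for some $\kappa>0$.*

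**Proof** (i) We apply Proposition 1 three times, with $x_k=x_{a_k}$. Each time $f(x_k)/t_k\to Jz$, while $d(f(x_k),K)=o(t_k)$ by (3). Hence

$$Jz\in K,\quad\text{that is,}\quad-z\in\mathcal C.\tag{13}$$

*Step 1.* Suppose that (11) fails. Then there are $L>1/(2\kappa)$ and nonzero $a_k\to0$ with $\|x_k\|\ge L\|a_k\|$. By continuity, $t_k=\|x_k\|\to0$. We may assume that $x_k/t_k\to z$, where $\|z\|=1$, and we have $\|b_k\|\le1/L$. By (13) we can take $h=-2z$ and $w=0$ in (6). This gives $2/L\ge4\kappa$, a contradiction.

*Step 2.* Let $u\in\mathcal C$, $t_k=1/k$ and $a_k=t_kH(u,\cdot)$. By (11), a subsequence of $x_k/t_k$ converges to some $z$. By (13), $h=u-2z\in\mathcal C$. For this $h$ the left-hand side of (7) vanishes, so $u=2z$. Thus $Ju\in K\cap(-K)=\{0\}$. We have proved that $\mathcal C=N$, which means that $JX\cap K=\{0\}$.

*Step 3.* Suppose that the multiplier in $(M_\kappa)$ does not exist. Take $\alpha$ from Proposition 2, let $\pi$ be the orthogonal projection onto $N$, and put

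$$a(t,x)=t\,\alpha(\pi x/t)\,\pi\in\mathcal L(X,Y),\qquad t>0,\ x\in X.$$

Since $\alpha$ is bounded, the mapping $x\mapsto x_{a(t,x)}$ is defined and continuous on $X$ for small $t$. By (11), its values lie in the closed ball of radius $Mt$, with $M$ independent of $t$. By Brouwer's theorem it has a fixed point $x^t$.

Along some sequence $t_k\to0$ we have $x^{t_k}/t_k\to z$, and therefore

$$a(t_k,x^{t_k})/t_k\to\alpha(\pi z)\pi.$$

By (13) and Step 2, $z\in N$. Now (7) contradicts (8).

(ii) The polar of the convex cone $\{\nu J:\nu\in K^*\}\subset X^*$ is $\mathcal C=N$. This cone is therefore dense in $N^\perp$, and by convexity it equals $N^\perp$. Take a basis $\eta_1,\dots,\eta_r$ of $N^\perp$ and $\nu_j^\pm\in K^*$ with $\nu_j^\pm J=\pm\eta_j$. For small $\varepsilon>0$ the functional

$$\lambda'=\lambda+\varepsilon\sum_j(\nu_j^++\nu_j^-)\in\Lambda$$

satisfies $\lambda'Q(u)>\kappa'\|\lambda'\|$ on the unit sphere of $N$.

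We solve (10) with $x\in N$ and $\mu=\lambda'+\sum_js_j\nu_j^+$, where $s\in\mathbb R^r$. At the origin, the derivative of its left-hand side with respect to $(x,s)$ is

$$N\times\mathbb R^r\ni(h,s)\mapsto2\lambda'H(h,\cdot)+\sum_js_j\eta_j\in X^*.$$

If this functional vanishes, evaluation at $h$ gives $h=0$, and then $s=0$. The dimensions agree, so the derivative is bijective.

The implicit function theorem gives a $C^1$ solution $(x_a,s_a)$. For small $a$ we have $|s_{a,j}|<\varepsilon$, so $\mu_a\in K^*$. By Proposition 3, $x_a$ is a branch with constant $\kappa'$. Since $x_a\in N$, we have $f(x_a)=O(\|x_a\|^2)$, and (3) holds.

Let $h\in N$ be the derivative of $x_a$ at zero in a direction $b$. Differentiating (10) and evaluating at $h$, we get

$$2\lambda'Q(h)=\lambda'bh\le\|\lambda'\|\|b\|\|h\|.$$

Hence the derivative of the branch at zero has norm less than $1/(2\kappa')$. The derivative is continuous, so (12) holds on a smaller ball. □

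For $Y=\mathbb R$ and $K=\mathbb R_+$, Theorem 2 reduces to the Hessian criterion recalled in the Introduction. It also covers minima with conflicting objectives, such as the origin for $f(x)=(x_1+x_2^2,-x_1)$ and $K=\mathbb R^2_+$.

The value $1/(2\kappa)$ cannot be lowered. Indeed, in Example 1 every branch has $x_a=t/2$ for small $a=(t,t)$. The same example shows that the branch in (i) need not itself be Lipschitz.

The next example shows that continuity cannot be replaced by the estimate $\|x_a-\bar x\|=O(\|a\|)$.

**Example 3** Let $X=\mathbb R^3$, let $Y$ be the space of symmetric $3\times3$ matrices, and let $K$ be the positive semidefinite cone. Put

$$f(x)=Q(x)=xx^T-\tfrac13\|x\|^2I.$$

Here $J=0$, and the values of $Q$ on an orthonormal basis sum to zero. By Theorem 2, there is no continuous branch at zero. We construct a branch with $\|x_a\|=O(\|a\|)$, which then satisfies (3).

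Let $\mathcal N=\{H(q,\cdot):q\in X\}$. We claim that if $aw\in H(X,w)-K$ for all $w$, then $a\in\mathcal N$. Taking traces at $\pm w$, we see that $aw\in H(X,w)$. Hence there is a number $\tau(w)$ with $\xi^T(aw)\xi=\tau(w)\|\xi\|^2$ for all $\xi\perp w$. Any two vectors have a common normal, so $\tau$ is linear.

The polynomial $\xi^T(aw)\xi-\tau(w)\|\xi\|^2$ has the form $\langle w,F(\xi)\rangle$, where $F$ is quadratic and $F(\xi)$ is parallel to $\xi$. From $\xi_iF_j=\xi_jF_i$ we get $F(\xi)=\langle q,\xi\rangle\xi$ for some $q$. Since $aw$ is traceless, $aw=H(q,w)$, which proves the claim.

Let $a$ be a unit vector in a fixed complement of $\mathcal N$. Choose $w$ with $aw\notin H(X,w)-K$. This set is closed, because the subspace $H(X,w)$ meets $K$ only at zero. Put $x=tw$, $p=v+x$ and $h=v-x$, so that

$$\Delta:=f_a(v)-f_a(x)=H(p,h)-ah.$$

For nonzero $p,h$ the matrix $H(p,h)$ is traceless and nonzero. Hence $d(H(p,h),-K)\ge c\|p\|\|h\|$ for some $c>0$. There are two cases.

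- If $\|p\|\ge2/c$, then $d(\Delta,-K)\ge\frac c2\|p\|\|h\|$.
- If $\|p\|\le2/c$, then $\Delta=2t(aw-H(p,w))+O(1)$ uniformly in $p$. So $d(\Delta,-K)\ge1$ for large $t$.

Fix such a $t$. Then $d(\Delta,-K)\ge\varepsilon(\|h\|+\|h\|^2)$ for all $v$ and some $\varepsilon>0$. Thus $x$ satisfies (1), with $V=X$ and $\kappa=\varepsilon$, for all perturbations within distance $\varepsilon$ of $a$.

By compactness, finitely many points and one constant $\kappa$ serve the whole unit sphere of the complement. The point $0$ serves $a=0$. Finally, (1) with $V=X$ is invariant under $(a,x)\mapsto(sa,sx)$ for $s>0$, and under $(a,x)\mapsto(a+2H(q,\cdot),x+q)$. This yields the required branch.

Condition (3) cannot be omitted either.

**Example 4** Let $X=\mathbb C\times\mathbb R$, $Y=\mathbb R^6$ and $K=\mathbb R^6_+$. Identify the hyperplane $\sum y_i=0$ isometrically with $\mathbb C^2\times\mathbb R$, and put

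$$f(z,s)=(z^2,s^2z,s).$$

On this hyperplane $d(\cdot,-K)$ is comparable to the norm. For $v=(z,s)$ and $x=(0,\sigma)$ in the unit ball we have $\sigma^2|z|\le s^2|z|+2|s-\sigma|$. It follows that

$$d(f(v)-f(x),-K)\ge c\big(\|v-x\|^2+\sigma^2\|v-x\|\big)$$

for some $c>0$. So $x_a=(0,\sqrt{\|a\|/c})$ is a continuous branch at zero.

However, no branch satisfies $\|x_a\|=O(\|a\|)$. Otherwise, (7) with $b(z,s)=(-\bar z,0,0)$ would give $\zeta\in\mathbb C$ such that $(2\zeta+h)h+\bar h\ne0$ for all nonzero $h\in\mathbb C$. Put

$$g(\theta)=2\zeta e^{-i\theta}+e^{-3i\theta},\qquad\Phi(\theta)=\operatorname{Re}\big(2\zeta e^{-i\theta}+\tfrac13e^{-3i\theta}\big).$$

Then $\operatorname{Im}g=\Phi'$ and $\operatorname{Re}g=(3\Phi-\Phi'')/4$. The function $\Phi$ is nonconstant with mean zero, so $g(\theta)$ is real and positive at a maximum point $\theta$ of $\Phi$. Then $h=-g(\theta)e^{i\theta}$ is a nonzero solution of $(2\zeta+h)h+\bar h=0$, a contradiction.

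## 6. Lipschitz branches without domination

We finally determine the dimensions in which strict minimality alone produces a Lipschitz branch. Recall that $f$ is $K$-convex if and only if $\lambda f$ is convex for every $\lambda\in K^*$.

**Theorem 3** *Let $X$ and $Y$ be finite-dimensional, and let $K\ne\{0\}$ be a closed convex pointed cone.*

*(i) Let $f$ be of class $C^2$ near a strict local minimum $\bar x$ of order 2. If $\dim X=1$, or $\dim Y\le2$, or $f$ is $K$-convex, then $f$ has a Lipschitz branch at $\bar x$.*

*(ii) If $\dim X\ge2$ and $\dim Y\ge3$, then some quadratic function $f:X\to Y$ has a strict minimum of order 2 with no continuous branch.*

**Proof** (i) We first find $\lambda\in\Lambda$ with $\lambda Q>0$ on $\mathcal C\setminus\{0\}$. If $\mathcal C=\{0\}$, take $\lambda=0$. Otherwise, (7) with $a_k=0$ and $x_k=0$ gives $\rho(Q(u))>0$ for every nonzero $u\in\mathcal C$. By separation, there is $\lambda_u\in\Lambda$ with $\lambda_uQ(u)>0$.

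If $\dim X=1$, any $\lambda_u$ will do. If $f$ is $K$-convex, all the forms $\lambda_uQ$ are nonnegative, and by compactness a finite sum of the $\lambda_u$ will do.

If $\dim Y\le2$ and $J\ne0$, all the $\lambda_u$ are proportional. So any one form $\lambda_uQ$ has no zero in $\mathcal C\setminus\{0\}$. This set is connected unless $\mathcal C$ is a line, and $Q$ is even. Hence $\lambda_uQ$ is positive on it.

Let $\dim Y\le2$ and $J=0$, so that $\mathcal C=X$. This case is a variant of a lemma of Yuan (1990). We use the theorem of Dines (1941): the image of $X$ under a pair of real quadratic forms is convex.

Take a nonzero $k\in K$ and put $Q_\varepsilon(u)=Q(u)-\varepsilon\|u\|^2k$. For small $\varepsilon>0$ we have $Q_\varepsilon(u)\notin-K$ for all $u\ne0$. Let $S$ be the compact set $\operatorname{conv}\{Q(u):\|u\|=1\}$. If $y\in S\cap(-K)$, then $y-\varepsilon k$ is a nonzero element of $-K$. By Dines' theorem it lies in $Q_\varepsilon(X)$, which is impossible. Strict separation of $S$ from $-K$ gives $\lambda$.

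We now construct the branch. The derivative of the left-hand side of (10) with respect to $(x,\mu)$ at $(\bar x,\lambda)$, $a=0$, is

$$T(h,\nu)=2\lambda H(h,\cdot)+\nu J.$$

A vector $w$ in the polar of the convex cone $T(X\times K^*)$ satisfies $\lambda H(\cdot,w)=0$ and $w\in\mathcal C$, so $w=0$. Hence $T(X\times K^*)=X^*$, a regularity condition of the type introduced by Robinson (1976).

Since $K$ is pointed, there is $\nu_1\in\operatorname{int}K^*$. Solve $T(h_0,\nu_2)=-\nu_1J$ with $\nu_2\in K^*$. Then $e=(h_0,\nu_1+\nu_2)$ satisfies $Te=0$ and $e\in X\times\operatorname{int}K^*$.

Let $R$ be a linear right inverse of $T$, and substitute

$$(x,\mu)=(\bar x,\lambda)+se+Rp,\qquad s\in\mathbb R,\ p\in X^*,$$

into (10). At the origin, the derivative with respect to $p$ is the identity, and the derivative with respect to $s$ is zero. The implicit function theorem gives a $C^1$ solution with

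$$\|p(s,a)\|\le M\|a\|+o(|s|+\|a\|).$$

Put $s=L\|a\|$ with $L$ large. Then $e+Rp(s,a)/s\in X\times K^*$ for all small $a\ne0$, so $\mu_a\in K^*$. The resulting mapping $a\mapsto(x_a,\mu_a)$ is Lipschitz near zero. By Proposition 3, applied with a small $\kappa>0$, $x_a$ is a branch.

(ii) Take a nonzero $\lambda_0\in\operatorname{int}K^*$, linearly independent $y_1,y_2\in\ker\lambda_0$, and $y_3$ with $\lambda_0y_3=1$. Define

$$f(x)=(x_1^2-x_2^2)y_1+2x_1x_2y_2+\Big(\sum_{j\ge3}x_j^2\Big)y_3.$$

We have $\lambda_0f\ge0$, while $\lambda_0<0$ on $(-K)\setminus\{0\}$. So $f(x)\in-K$ implies $f(x)=0$, and hence $x=0$. By homogeneity and compactness, zero is a strict minimum of order 2.

Since $J=0$, every continuous branch would satisfy (3). But the values of $Q=f$ at the first two coordinate vectors sum to zero, so $(M_\kappa)$ fails for all $\kappa>0$. By Theorem 2, there is no continuous branch. □
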